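# The covariance of asymptotically independent eigenvalues in large-dimensional spiked population models

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a spiked population has independent coordinates, its outlying sample eigenvalues are asymptotically independent. We determine the covariance that remains. For Gaussian data with a general population spectrum and any dimension $p\le n$, the outliers produced by two spikes $a_i,a_j$ have covariance $2n^{-2}a_i^2a_j^2/(a_i-a_j)^2+O(n^{-3})$. This is Lawley's fixed-dimension formula, with no correction for the dimension. In the spiked model, the same leading term gives the covariance of an outlier with each edge or bulk eigenvalue, once $a_j$ is replaced by an explicit complex number. It also gives the exact rate of asymptotic independence, which is $n^{-5/6}$ at the edge. For two outliers of non-Gaussian data we find the kurtosis corrections, which can reverse the sign.

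## 1 Introduction

This paper computes the covariance between sample eigenvalues that are asymptotically independent. Let $x_1,\dots,x_n$ be iid centred vectors of $\mathbb R^p$, $p\le n$, with covariance matrix $V=\mathrm{diag}(a_1,\dots,a_p)$, where $a_1\ge\dots\ge a_p>0$. The matrix $S=n^{-1}\sum_kx_kx_k^T$ has eigenvalues $l_1\ge\dots\ge l_p$ and unit eigenvectors $u_j=(u_j(1),\dots,u_j(p))^T$. For a simple eigenvalue $a_i$, put $b_{ii}=0$ and

$$b_{ik}=\frac{a_ia_k}{a_i-a_k},\quad B_i=\mathrm{diag}(b_{i1},\dots,b_{ip}),\quad \lambda_i=a_i+\frac{\operatorname{tr}B_i}{n},\quad \sigma_i^2=2a_i^2-\frac{2\operatorname{tr}B_i^2}{n}.\tag{1.1}$$

For Gaussian data and fixed $p$, Lawley (1956) showed that $l_i$ has approximate mean $\lambda_i$ and approximate variance $\sigma_i^2/n$, and that

$$\operatorname{Cov}(l_i,l_j)=\frac{2}{n^2}\Big(\frac{a_ia_j}{a_i-a_j}\Big)^2+O(n^{-3}).\tag{1.2}$$

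His method is an expansion in powers of $S-V$. It does not apply when $p$ is comparable to $n$, since $S-V$ is then not small.

In that regime, a sufficiently isolated population eigenvalue, called a spike, produces an outlier (Johnstone 2001; Baik, Ben Arous and Péché 2005; Baik and Silverstein 2006). Paul (2007) and Bai and Yao (2008, 2012) found its fluctuations. Wang, Su and Yao (2014) proved a joint central limit theorem for several groups of random sesquilinear forms, and deduced the joint limit of the outliers. Their limiting covariance can be nonzero, but it vanishes whenever the coordinates are independent. We ask what the covariance is in that case, and how it depends on $p/n$. We ask the same about an outlier and an eigenvalue of the bulk or of its edge.

Later work has refined the limit theory in other directions. Bao, Ding, Wang and Wang (2022) gave general joint limits for outliers and eigenvectors. Zhang, Zheng, Pan and Zhong (2022) proved that outliers are asymptotically independent of linear spectral statistics. Li, Han and Yao (2020) computed the covariance of an outlier with the trace. Yang and Johnstone (2018) and Wei, Hu and Bai (2025) obtained Edgeworth corrections of relative order $n^{-1/2}$ for one outlier. The correlation of two outliers has order $n^{-1}$, so none of these results detects it. The nearest analogue that we know is Bornemann's (2010) formula for the correlation of the two extreme eigenvalues of the GUE.

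Section 2 proves that (1.2) holds uniformly in $p\le n$, and expresses the covariance of an outlier with any other eigenvalue through an eigenvector projection. The proof uses integration by parts along rotations, a standard device for invariant matrix integrals. The point is to apply it to the ratios $u_i(k)/u_i(i)$. Section 3 gives explicit formulas in the spiked model, for Gaussian and non-Gaussian data. These are proved in Section 4, and two technical lemmas are in the Appendix.

## 2 Main result: covariance of an outlier with the other sample eigenvalues

In this section the observations are Gaussian, so taking $V$ diagonal is no restriction. Fix $\delta\in(0,1)$ and assume $p\le n$ and $\delta\le a_k\le1/\delta$ for all $k$. Call the index $i$ *separated* if

$$\min_{k\ne i}|a_i-a_k|\ge\delta,\qquad \frac1n\sum_{k\ne i}\frac{a_k^2}{(a_i-a_k)^2}\le1-\delta .\tag{2.1}$$

This is a uniform version of the condition of Bai and Yao (2012) for $a_i$ to produce an outlier. The outlier may lie at either end of the spectrum or in a gap.

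Put $X_i=\sqrt n(l_i-\lambda_i)$. For a smooth function $g$ of $(l_j)_{j\ne i}$, with partial derivatives $g_j$ and $g_{jk}$, write

$$[g]_1=\sum_j\|g_j\|_\infty,\qquad [g]_2=\sum_{j,k}\|g_{jk}\|_\infty .$$

Covariances of complex variables are taken without conjugation.

**Theorem 2.1.** *Let $i$ be separated, let $[g]_1<\infty$ and let $t_0>0$. The following hold with constants that depend only on $\delta$ and $t_0$.*

*(a) If $j\ne i$ is also separated, then*

$$\operatorname{Cov}(l_i,l_j)=\frac{2b_{ij}^2}{n^2}+O(n^{-3}).\tag{2.2}$$

*(b) For every $j\ne i$, both $\mathbb E\,u_j(i)^2$ and $\mathbb E[l_ju_j(i)^2]$ are $O(n^{-1})$. Moreover,*

$$\operatorname{Cov}(l_i,g)=\frac{2a_i}{n}\sum_{j\ne i}\mathbb E\big[l_ju_j(i)^2g_j\big]+O\big(n^{-5/2}[g]_1\big).\tag{2.3}$$

*(c) For $|t|\le t_0$, we have $|\operatorname{Cov}(e^{\mathrm itX_i},g)|\le Cn^{-3/2}[g]_1$.*

*Proof.* We may assume that $n$ is large and $[g]_1=1$. Write $S=YY^T$ with $Y=n^{-1/2}V^{1/2}Z$, where $Z$ has independent standard Gaussian rows $z_k\in\mathbb R^n$. Let $\mathbb E_k$ denote integration over $z_k$ alone.

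**Step 1: concentration and parity.** By Lemma 5.1, there are positive constants $\varepsilon,c,C$ such that the open set

$$\mathcal G_i=\big\{\|Y\|<C,\ \ |l_i-\lambda_i|<\varepsilon,\ \ \min_{j\ne i}|l_j-\lambda_i|>2\varepsilon,\ \ |u_i(i)|>c\big\}\tag{2.4}$$

has probability at least $1-Ce^{-cn}$. We take $\mathcal G=\mathcal G_i\cap\mathcal G_j$ when proving (a), and $\mathcal G=\mathcal G_i$ otherwise. The sign $\doteq$ means equality up to $O(e^{-cn})$.

Call a scalar or vector function of $Y$ *tame* if, on $\mathcal G$, it is bounded by a constant and Lipschitz with a bounded constant for the Hilbert–Schmidt norm. Let $J_k$ be the diagonal matrix that changes the sign of coordinate $k$. The set $\mathcal G$ is invariant under $Y\mapsto J_kY$. Call $H$ *$k$-odd* if $H(J_kY)=-H(Y)$.

We extend each tame scalar function to a bounded Lipschitz function of all $Y$. If it is $k$-odd, we antisymmetrise the extension. The extension is $Cn^{-1/2}$-Lipschitz in $Z$, so Gaussian concentration gives

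$$\|H-\mathbb EH\|_q\le C_qn^{-1/2},\qquad\text{and}\qquad \mathbb E_k|H|^q\le C_qn^{-q/2}\ \text{ if $H$ is $k$-odd.}\tag{2.5}$$

In particular, a product of two tame $k$-odd functions has expectation $O(n^{-1})$. All integrands below have polynomially bounded $L^2$ norms, so the complement of $\mathcal G$ contributes $O(e^{-cn})$ to each expectation.

For real $r$ let $b_{ik}(r)=b_{ik}/(1+2\mathrm irb_{ik}/n)$, and let $B_i(r)$ be the corresponding diagonal matrix. Let $R_i=\sum_{k\ne i}u_ku_k^T/(l_i-l_k)$, and define

$$v_i=\frac{u_i}{u_i(i)},\qquad Q_i(r)=v_i^TB_i(r)v_i,\qquad h_i=R_i\big(B_i(r)v_i-Q_i(r)e_i\big).$$

Since $l_i$ is isolated on $\mathcal G$, perturbation theory shows that $l_i$, $v_i$, $Q_i(r)$ and $h_i$ are tame, uniformly in $r$. From $du_i=R_i(dS)u_i$ we get

$$dl_i=|v_i|^{-2}\,v_i^T(dS)v_i,\qquad dQ_i(r)=2h_i^T(dS)v_i.\tag{2.6}$$

Under $Y\mapsto J_kY$, the vectors $v_i$ and $h_i$ are multiplied by $J_k$ if $k\ne i$, and by $-J_i$ if $k=i$. The scalars $l_i$ and $Q_i(r)$ do not change.

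**Step 2: integration by parts.** Let $\mathcal S_k=z_k\cdot\nabla_{z_k}$, the derivative along dilations of row $k$. Gaussian integration by parts gives

$$\mathbb E[(S_{kk}-a_k)F]=\frac{a_k}{n}\,\mathbb E[\mathcal S_kF].\tag{2.7}$$

Here $\mathcal S_kS=e_ke_k^TS+Se_ke_k^T$, and hence $\mathcal S_kl_j=2l_ju_j(k)^2$.

For $k\ne i$, let $\mathcal R_{ik}$ be the derivative at $\tau=0$ along the rotation $Y\mapsto\exp\{\tau(e_ke_i^T-e_ie_k^T)\}Y$. It annihilates every function of the eigenvalues, and

$$\mathcal R_{ik}u_j(k)=u_j(i),\qquad \mathcal R_{ik}u_j(i)=-u_j(k),\qquad \mathcal R_{ik}S_{kk}=-\mathcal R_{ik}S_{ii}=2S_{ik}.$$

Rotations preserve Lebesgue measure, and the density of $Y$ is proportional to $\exp(-\frac n2\operatorname{tr}V^{-1}S)$. As $a_k^{-1}-a_i^{-1}=b_{ik}^{-1}$, it follows that $n\mathbb E[S_{ik}F]=b_{ik}\mathbb E[\mathcal R_{ik}F]$. Replace $F$ by $\mathcal E_rF$, where $\mathcal E_r=e^{\mathrm ir(S_{ii}-a_i)}$, to obtain

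$$n\,\mathbb E[\mathcal E_rS_{ik}F]=b_{ik}(r)\,\mathbb E[\mathcal E_r\,\mathcal R_{ik}F].\tag{2.8}$$

On $\mathcal G$ we have $\mathcal R_{ik}v_i(k)=1+v_i(k)^2$. The eigenvalue equation gives $\sum_{k\ne i}S_{ik}v_i(k)=l_i-S_{ii}$. Taking $F=Hv_i(k)$ in (2.8) and summing over $k$ therefore yields

$$n\,\mathbb E[\mathcal E_r(l_i-S_{ii})H]\doteq\mathbb E\Big[\mathcal E_r\big\{(\operatorname{tr}B_i(r)+Q_i(r))H+\mathcal D_iH\big\}\Big],\tag{2.9}$$

where $\mathcal D_i=\sum_{k\ne i}b_{ik}(r)v_i(k)\mathcal R_{ik}$. Note that $\mathcal D_iH=0$ if $H$ depends only on the eigenvalues.

**Step 3: proof of (a).** In this step $r=0$. For centred $H$, (2.9) reads

$$\operatorname{Cov}(l_i,H)\doteq\operatorname{Cov}(S_{ii}+Q_i/n,\,H)+n^{-1}\mathbb E[\mathcal D_iH].$$

Use this first with $H=l_j$. Then use it with $j$ in place of $i$ and $H=S_{ii}+Q_i/n$. Since $S_{ii}$ and $S_{jj}$ are independent, we find

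$$\operatorname{Cov}(l_i,l_j)\doteq\frac{\mathbb E[\mathcal D_jS_{ii}]}{n}+\frac{\operatorname{Cov}(S_{jj},Q_i)+\operatorname{Cov}(S_{ii},Q_j)}{n}+\frac{\operatorname{Cov}(Q_i,Q_j)+\mathbb E[\mathcal D_jQ_i]}{n^2}.\tag{2.10}$$

For the first term, $\mathcal D_jS_{ii}=2b_{ji}v_j(i)S_{ij}$. By (2.8), $n\mathbb E[S_{ij}v_j(i)]\doteq b_{ji}(1+\mathbb E\,v_j(i)^2)$. The function $v_j(i)$ is tame and $j$-odd. So the first term equals $2b_{ij}^2n^{-2}+O(n^{-3})$.

For the other terms, put $w=B_jv_j$. From (2.6) and the formulas of Step 2,

$$\mathcal S_jQ_i=2v_i(j)\cdot e_j^T(l_i+S)h_i,\qquad \mathcal D_jQ_i=2v_i(j)\cdot\big\{w^TB_iv_i-b_{ij}w^Tv_i-w(i)Q_i\big\}.$$

Under $Y\mapsto J_jY$ the vector $w$ becomes $-J_jw$. Each right-hand side is thus a product of two tame $j$-odd functions, and has expectation $O(n^{-1})$.

By (2.7), $\operatorname{Cov}(S_{jj},Q_i)=O(n^{-2})$, and the same holds with $i$ and $j$ exchanged. By (2.5), $\operatorname{Cov}(Q_i,Q_j)=O(n^{-1})$. The last two terms of (2.10) are therefore $O(n^{-3})$, which proves (a).

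**Step 4: the projections.** Let $j\ne i$, and let $\Phi$ be a bounded function of the eigenvalues. Take $F=\Phi u_j(i)u_j(k)$ in (2.8) and sum over $k$. This gives the exact identity

$$\mathbb E\Big[\mathcal E_r\Phi\,u_j(i)^2\Big(S_{ii}+\frac{\operatorname{tr}B_i(r)}{n}-l_j\Big)\Big]=\frac1n\,\mathbb E\big[\mathcal E_r\Phi\,u_j^TB_i(r)u_j\big].\tag{2.11}$$

Let $|r|\le t_0\sqrt n$, so that $\|B_i(r)-B_i\|=O(n^{-1/2})$. Outside an event of probability $O(n^{-10})$, the inner bracket on the left equals $\lambda_i-l_j+O(n^{-1/2}\log n)$.

The event $A=\{\|Y\|<C,\ |l_j-\lambda_i|>2\varepsilon\}$ contains $\mathcal G$ and depends only on the eigenvalues. Taking $r=0$ and $\Phi=1_A/(\lambda_i-l_j)$ gives $\mathbb E\,u_j(i)^2=O(n^{-1})$. Hence also $\mathbb E[l_ju_j(i)^2]=O(n^{-1})$.

Next replace $\Phi$ by $\Phi1_Al_j/(\lambda_i-l_j)$. For $|\Phi|\le1$ we obtain

$$2a_i\,\mathbb E\big[\mathcal E_r\Phi\,l_ju_j(i)^2\big]=\frac{\mathbb E[\mathcal E_r\Phi\,\Theta_j]}{n}+O\Big(\frac{\log n}{n^{3/2}}\Big),\qquad \Theta_j=1_{\mathcal G}\,\frac{2a_il_j}{\lambda_i-l_j}\,u_j^TB_iu_j.\tag{2.12}$$

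**Step 5: a decorrelation estimate.** Let $r_0=t\sqrt n$ with $|t|\le t_0$. For $r$ between $0$ and $r_0$, set

$$W_r=\mathcal E_r\,e^{\mathrm i(r_0-r)(l_i-\lambda_i)},\qquad \Xi=\big(Q_i(r)-\mathbb EQ_i(r)\big)W_r.$$

We claim that

$$|\operatorname{Cov}(\Xi,g)|\le Cn^{-3/2}.\tag{2.13}$$

Conditioning on the matrix $Z'$ of the rows other than $z_i$ gives

$$|\operatorname{Cov}(\Xi,g)|\le\|\Xi\|_2\,\|g-\mathbb E_ig\|_2+\|\mathbb E_i\Xi-\mathbb E\Xi\|_2\,\|g-\mathbb Eg\|_2 .$$

By (2.5), $\|\Xi\|_2\le Cn^{-1/2}$. We also have $|\nabla_{z_k}l_j|^2=4a_kl_ju_j(k)^2/n$. The Poincaré inequality and Step 4 then give $\|g-\mathbb E_ig\|_2\le C/n$ and $\|g-\mathbb Eg\|_2\le Cn^{-1/2}$. It remains to show that $\|\mathbb E_i\Xi-\mathbb E\Xi\|_2\le C/n$.

The entry $S_{ii}$ does not depend on $Z'$. By (2.6), on $\mathcal G$ the gradient $\nabla_{Z'}\Xi$ is a sum of three terms $n^{-1/2}\gamma\,\alpha\beta^T$, where:

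- $\alpha$ is $V^{1/2}v_i$ or $V^{1/2}h_i$ with its $i$th coordinate deleted;
- $\beta$ is $Y^Tv_i$ or $Y^Th_i$;
- $\gamma$ is a scalar with $|\gamma|\le C(1+\sqrt n\,|Q_i(r)-\mathbb EQ_i(r)|)$.

The vectors $\alpha$ and $\beta$ are tame and $i$-odd, and $\|1_{\mathcal G}\gamma\|_2\le C$. Let a tilde denote evaluation at an independent copy of $z_i$, with $Z'$ unchanged. Then

$$\big\|\mathbb E_i[1_{\mathcal G}\gamma\alpha\beta^T]\big\|_{HS}^2=\mathbb E_i\tilde{\mathbb E}_i\big[1_{\mathcal G}\tilde1_{\mathcal G}\,\gamma\bar{\tilde\gamma}\,(\tilde\alpha^*\alpha)(\tilde\beta^*\beta)\big]\le\frac Cn\,\mathbb E_i\big[1_{\mathcal G}|\gamma|^2\big].$$

The last step is Hölder's inequality with (2.5) for $q=4$: once the copy is fixed, $\tilde\alpha^*\alpha$ and $\tilde\beta^*\beta$ are tame and $i$-odd. Hence $\mathbb E\|\nabla_{Z'}\mathbb E_i\Xi\|_{HS}^2\le Cn^{-2}$. The Poincaré inequality completes the proof of (2.13).

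**Step 6: proof of (b) and (c).** Let $\psi(r)=\operatorname{Cov}(W_r,g)$ and $\chi(r)=\operatorname{Cov}(\mathcal E_r,g)$. Then $\psi(0)=\operatorname{Cov}(e^{\mathrm itX_i},g)$ and $\psi(r_0)=\chi(r_0)$.

Differentiate $\psi$, and apply (2.9) with $H=(g-\mathbb Eg)e^{\mathrm i(r_0-r)(l_i-\lambda_i)}$. This gives

$$\psi'(r)\doteq-\frac{\mathrm i}{n}\big\{\operatorname{tr}B_i(r)-\operatorname{tr}B_i+\mathbb EQ_i(r)\big\}\psi(r)-\frac{\mathrm i}{n}\operatorname{Cov}(\Xi,g).$$

The coefficient of $\psi(r)$ is $-2rn^{-2}\operatorname{tr}B_i^2+O(n^{-1})$. Integrating and using (2.13),

$$\psi(0)=e^{t^2\operatorname{tr}B_i^2/n}\big(1+O(n^{-1/2})\big)\chi(r_0)+O(|t|n^{-2}).\tag{2.14}$$

Put $\dot g=\sum_{j\ne i}l_ju_j(i)^2g_j$, so that $\mathbb E|\dot g|\le C/n$. Identity (2.7) with $F=\mathcal E_r(g-\mathbb Eg)$ gives

$$\Big(1-\frac{2\mathrm ia_ir}{n}\Big)\chi'(r)=-\frac{2a_i^2r}{n}\chi(r)+\frac{2\mathrm ia_i}{n}\,\mathbb E[\mathcal E_r\dot g],\qquad\chi(0)=0 .$$

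Solving this equation,

$$\chi(r_0)=\frac{2\mathrm ia_i}{\sqrt n}\int_0^te^{-a_i^2(t^2-\tau^2)}\,\mathbb E[\mathcal E_{\tau\sqrt n}\,\dot g]\,d\tau+O(|t|n^{-2})=O(|t|n^{-3/2}).\tag{2.15}$$

Together with (2.14) and the definition of $\sigma_i^2$, this yields

$$\operatorname{Cov}(e^{\mathrm itX_i},g)=\frac{2\mathrm ia_i}{\sqrt n}\,e^{-\sigma_i^2t^2/2}\int_0^te^{a_i^2\tau^2}\,\mathbb E[\mathcal E_{\tau\sqrt n}\,\dot g]\,d\tau+O(|t|n^{-2}).\tag{2.16}$$

This proves (c). Dividing by $\mathrm it\sqrt n$ and letting $t\to0$ gives (2.3). ∎

## 3 Two explicit formulas in spiked population models

We now specialise to the model of Johnstone (2001), in the form used by Wang, Su and Yao (2014). Section 3.2 evaluates, for Gaussian data, the whole row of the eigenvalue covariance matrix that belongs to an outlier. Section 3.3 treats two outliers of non-Gaussian data.

### 3.1 Notation and preliminaries

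Let $p/n\to y\in(0,1)$. Assume $a_k=1$ except for $k$ in a set $\mathcal I$ of fixed size $M$. The spikes $a_k$, $k\in\mathcal I$, take fixed distinct positive values outside $[1-\sqrt y,1+\sqrt y]$. Put

$$\phi(\alpha)=\alpha+\frac{y\alpha}{\alpha-1},\qquad\phi'(\alpha)=1-\frac{y}{(\alpha-1)^2}.$$

For $i\in\mathcal I$ we have $\lambda_i\to\phi(a_i)$ and $\sigma_i^2\to2a_i^2\phi'(a_i)>0$. So for some $\delta$, every $i\in\mathcal I$ is separated when $n$ is large.

The map $\phi$ sends the half circle $\{1+\sqrt ye^{\mathrm i\theta}:0\le\theta\le\pi\}$ bijectively onto the support of the Marčenko–Pastur law $F_y$. For $\alpha$ on this half circle and real $a\neq1$, direct computation gives

$$\phi(\alpha)=|\alpha|^2,\qquad|a-\alpha|^2=(a-1)\big(\phi(a)-\phi(\alpha)\big).\tag{3.1}$$

For $j\in\mathcal I$, let $\alpha_j=a_j$. For $j\notin\mathcal I$, let $\alpha_j$ be the point of the half circle such that $F_y$ has mass $j/p$ to the right of $\phi(\alpha_j)$. Define

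$$\kappa_{ij}=2\,\Big|\frac{a_i\alpha_j}{a_i-\alpha_j}\Big|^2 .$$

### 3.2 Gaussian observations: an outlier and the whole spectrum

**Theorem 3.1.** *Let the observations be Gaussian and let $i\in\mathcal I$. Then, uniformly in $j\ne i$,*

$$\operatorname{Cov}(l_i,l_j)=\frac{\kappa_{ij}+o(1)}{n^2}.\tag{3.2}$$

*Moreover, uniformly in $|t|\le t_0$ and in smooth functions $g$ of $(l_j)_{j\ne i}$,*

$$\operatorname{Cov}(e^{\mathrm itX_i},g)=\frac{\mathrm it\,e^{-\sigma_i^2t^2/2}}{n^{3/2}}\sum_{j\ne i}\kappa_{ij}\,\mathbb Eg_j+o(n^{-3/2})[g]_1+O(n^{-3})[g]_2.\tag{3.3}$$

**Remark 3.2.** Formula (3.3) gives the first correction to independence. Let $X'=d_n(l_j-c_n)$, with any centring $c_n$ and any scale $0<d_n\le n$. Taking $g=e^{\mathrm it'X'}$, for fixed $t,t'\ne0$, gives

$$\mathbb Ee^{\mathrm itX_i+\mathrm it'X'}-\mathbb Ee^{\mathrm itX_i}\,\mathbb Ee^{\mathrm it'X'}=-tt'\kappa_{ij}\frac{d_n}{n^{3/2}}\Big\{e^{-\sigma_i^2t^2/2}\,\mathbb Ee^{\mathrm it'X'}+o(1)\Big\}.$$

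For a second outlier, $d_n=n^{1/2}$ and the rate is $n^{-1}$. The largest eigenvalue that is not an outlier has a Tracy–Widom limit with $d_n=n^{2/3}$ (Bloemendal, Knowles, Yau and Yin 2016), so the rate there is $n^{-5/6}$. Its constant is Lawley's, with $a_j$ replaced by the phase transition threshold $1+\sqrt y$.

**Remark 3.3.** By Lemma 5.1 of Wang, Su and Yao (2014), $\int x(\phi(a_i)-x)^{-1}F_y(dx)=1/(a_i-1)$. So (3.1) and (3.2) give

$$n\sum_{j\ne i}\operatorname{Cov}(l_i,l_j)\to\frac{2ya_i^2}{(a_i-1)^2}=2a_i^2-2a_i^2\phi'(a_i).$$

The right side is the amount by which the dimension reduces the limiting variance of the outlier. The total agrees with the trace formula of Li, Han and Yao (2020), and (3.2) shows how it is shared among the individual eigenvalues.

### 3.3 Non-Gaussian observations: two outliers

Now let the coordinates of $x_1$ be independent, with fixed laws that have moments of all orders. Coordinate $k\in\mathcal I$ has kurtosis coefficient $\nu_k=\mathbb E\,x_1(k)^4/a_k^2-3$. The other coordinates, which we call the noise, are identically distributed with kurtosis coefficient $\nu$.

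**Theorem 3.4.** *For distinct $i,j\in\mathcal I$,*

$$n^2\operatorname{Cov}(l_i,l_j)\to\frac{a_i^2a_j^2}{(a_i-a_j)^2}\Big\{2+\nu_i\phi'(a_i)+\nu_j\phi'(a_j)\Big\}+\frac{\nu\,y\,a_i^2a_j^2}{(a_i-1)^2(a_j-1)^2}.\tag{3.4}$$

**Remark 3.5.** The dimension enters (3.4) only through the kurtosis terms, and it can change the sign. Take Gaussian noise and two uniformly distributed spiked coordinates, so that $\nu_i=\nu_j=-6/5$. The limit is negative if $\phi'(a_i)+\phi'(a_j)>5/3$, and positive if this sum is below $5/3$.

Wang, Su and Yao (2014, Section 3.2.2) simulate spikes $9$ and $4$ with $n=300$ and $y=2/3$. For Gaussian data they observe a covariance of $0.0019$, against their limiting value $0$. Formula (3.4) predicts $0.00115$. The standard error of their experiment is about $0.0023$, so it cannot separate the two predictions. If all coordinates have symmetric two-point laws, the prediction is $-0.00109$.

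## 4 Proof of Theorems 3.1 and 3.4

### 4.1 Proof of Theorem 3.1

By (2.3) and (2.12), uniformly in $j\neq i$,

$$n^2\operatorname{Cov}(l_i,l_j)=\mathbb E\Theta_j+o(1).\tag{4.1}$$

We show that

$$\max_{j\ne i}\mathbb E|\Theta_j-\kappa_{ij}|\to0.\tag{4.2}$$

If $j\in\mathcal I$, then $\Theta_j$ is tame on $\mathcal G_i\cap\mathcal G_j$, so it concentrates around its mean. That mean tends to $\kappa_{ij}$ by (4.1) and (2.2).

Let $j\notin\mathcal I$. Theorem 2.1(b) gives $\mathbb E\,u_j(k)^2=O(n^{-1})$ for each $k\in\mathcal I$. Hence $u_j^TB_iu_j=a_i/(a_i-1)+O(n^{-1})$ in $L^1$.

Since $a_j=1$, the eigenvalue $l_j$ lies between the extreme eigenvalues of $ZZ^T/n$, which tend to the edges of $F_y$. The spectral distribution of $S$ tends to $F_y$, whose quantile function is continuous. So $\max_{j\notin\mathcal I}|l_j-\phi(\alpha_j)|\to0$ in probability. The variables $\Theta_j$ are uniformly bounded, and (3.1) gives

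$$\frac{2a_i^2}{a_i-1}\cdot\frac{\phi(\alpha_j)}{\phi(a_i)-\phi(\alpha_j)}=\kappa_{ij}.$$

This proves (4.2), and hence (3.2).

Now let $r=\tau\sqrt n$ with $|\tau|\le t_0$. By (2.12) and (4.2),

$$2a_i\,\mathbb E[\mathcal E_r\dot g]=\frac1n\sum_{j\ne i}\kappa_{ij}\,\mathbb E[\mathcal E_rg_j]+o(n^{-1})[g]_1.$$

Estimate (2.15), applied to $g_j$, gives $\mathbb E[\mathcal E_rg_j]=\mathbb E\mathcal E_r\,\mathbb Eg_j+O(n^{-3/2}[g_j]_1)$. Finally, $\mathbb E\mathcal E_r=e^{-a_i^2\tau^2}+O(n^{-1/2})$, because $nS_{ii}/a_i$ is $\chi^2_n$. Substitution in (2.16) gives (3.3). ∎

### 4.2 Proof of Theorem 3.4

We start from the determinant equation of Bai and Yao (2008), and expand its roots to third order in the sesquilinear forms.

**The forms.** Let $z_k\in\mathbb R^n$ be the standardised rows of the data. Put $N=n^{-1}\sum_{k\notin\mathcal I}z_kz_k^T$ and $\Sigma=\mathrm{diag}(a_k)_{k\in\mathcal I}$. The nonzero eigenvalues of $S$ are those of $N+n^{-1}\sum_{k\in\mathcal I}a_kz_kz_k^T$.

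Choose small disjoint closed discs $\mathbb D_k$, centred at $\zeta_k=\phi(a_k)$, that avoid $\{0\}\cup\operatorname{supp}F_y$. Let $\vartheta\in C_c^\infty(\mathbb R)$ equal $1$ near that set and $0$ near the discs. For $\zeta$ near the discs and $k,m\in\mathcal I$, define

$$G(\zeta)=\vartheta(N)(\zeta-N)^{-1},\quad \Gamma_{km}=\frac{z_k^TGz_m}{n},\quad s_n=\frac{\operatorname{tr}G}{n},\quad\bar s=\mathbb Es_n,\quad T=\Gamma-\bar sI .$$

The matrix $G$, defined by functional calculus, is bounded and holomorphic in $\zeta$. By Lemma 5.2, $\bar s\to s$, where $s(\phi(\alpha))=1/\alpha$. The same lemma, the usual moment bounds for quadratic forms and Cauchy's formula show that the supremum of $\|T\|$ over the discs is $O(n^{-1/2})$ in every $L^q$.

We use the joint central limit theorem of Wang, Su and Yao (2014, Theorem 2.3), in the following case. Take finitely many symmetric matrices $A$ of bounded norm, for which the limits below exist. Then the forms $n^{-1/2}(z_k^TAz_m-\delta_{km}\operatorname{tr}A)$ are jointly asymptotically Gaussian, and independent for distinct pairs $\{k,m\}$. For one pair and two matrices $A,A'$, the limiting covariance is

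$$\lim\frac1n\Big\{(1+\delta_{km})\operatorname{tr}AA'+\delta_{km}\nu_k\operatorname{tr}(A\circ A')\Big\},$$

where $\circ$ is the Hadamard product.

Apply this conditionally on $N$ to the real and imaginary parts of $G(\zeta)$ and $G(\omega)$, using Lemma 5.2. It follows that $\sqrt nT$ converges, in finite-dimensional laws and moments, to a centred symmetric Gaussian matrix function $\mathcal T$. Its entries on and above the diagonal are independent. The covariance functions of $\mathcal T_{km}$, $k\ne m$, and of $\mathcal T_{kk}$ are respectively

$$\theta(\zeta,\omega)=-\frac{s(\zeta)-s(\omega)}{\zeta-\omega},\qquad K_k(\zeta,\omega)=2\theta(\zeta,\omega)+\nu_ks(\zeta)s(\omega).$$

**The expansion.** Let $\Delta=\mathrm{diag}(\Delta_k)$ with $\Delta_k=(a_k^{-1}-\bar s)^{-1}$. For large $n$, $\Delta_k$ has exactly one pole in the union of the discs. This pole $\bar\zeta_k$ is simple and tends to $\zeta_k$, and its residue tends to

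$$\rho_k=-1/s'(\zeta_k)=a_k^2\phi'(a_k).$$

With probability $1-O(n^{-D})$ for every $D$, the event of Lemma 5.2(i) holds and $\|\Delta T\|\le1/2$ on the boundary circles. The eigenvalues of $S$ in $\mathbb D_i$ are then the zeros of $\det(\Sigma^{-1}-\Gamma)=\det(\Delta^{-1}-T)$. The homotopy $\Delta^{-1}-\tau T$, $0\le\tau\le1$, shows that there is exactly one.

To identify it, let $\zeta=\phi(\alpha)$ be a real point of $\partial\mathbb D_i$, with $\alpha$ close to $a_i$. By additivity of inertia, the number of eigenvalues of $S$ above $\zeta$ equals the number for $N$ plus the number of negative eigenvalues of $\Delta^{-1}-T$. By the same homotopy, this total is $\#\{k\le p:a_k>\alpha\}$. So the zero in $\mathbb D_i$ is $l_i$.

The argument principle gives $l_i-\bar\zeta_i=-(2\pi\mathrm i)^{-1}\oint_{\partial\mathbb D_i}\log\det(I-\Delta T)\,d\zeta$ on this event. Off the event we use $l_i\le\operatorname{tr}S$. Thus, in $L^2$,

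$$l_i=\bar\zeta_i+U_1^{(i)}+U_2^{(i)}+U_3^{(i)}+O(n^{-2}),\qquad U_q^{(i)}=\frac1{2\pi\mathrm i\,q}\oint_{\partial\mathbb D_i}\operatorname{tr}(\Delta T)^q\,d\zeta=O(n^{-q/2}).$$

Writing $C_{qq'}=n^2\operatorname{Cov}(U_q^{(i)},U_{q'}^{(j)})$, we obtain

$$n^2\operatorname{Cov}(l_i,l_j)=\sum_{q+q'\le4}C_{qq'}+O(n^{-1/2}).\tag{4.3}$$

A monomial of $\operatorname{tr}(\Delta T)^q$ contributes to $U_q^{(i)}$ only if it contains the index $i$, since otherwise it is holomorphic in $\mathbb D_i$. Limits below pass under the contour integrals by dominated convergence.

**The six terms.** Put $d=a_i^{-1}-a_j^{-1}$ and $\Lambda=\zeta_i-\zeta_j$. Then $\Delta_i(\zeta_j)\to1/d$, $\Delta_j(\zeta_i)\to-1/d$ and $\theta(\zeta_i,\zeta_j)=-d/\Lambda$.

*The term $C_{11}$.* Given $N$, the forms $T_{ii}$ and $T_{jj}$ are independent, with mean $s_n-\bar s$. So $\operatorname{Cov}(T_{ii}(\zeta),T_{jj}(\omega))=\operatorname{Cov}(s_n(\zeta),s_n(\omega))$. Lemma 5.2(iv) gives

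$$C_{11}\to\frac2{d^2}-\frac{2\rho_i\rho_j}{\Lambda^2}+\frac{\nu y\,a_i^2a_j^2}{(a_i-1)^2(a_j-1)^2}.\tag{4.4}$$

*The term $C_{22}$.* The squares $\mathcal T_{km}^2$ are independent for distinct pairs, so only $\Delta_i\Delta_jT_{ij}^2$ contributes. Since $\operatorname{Cov}(\mathcal T_{ij}(\zeta)^2,\mathcal T_{ij}(\omega)^2)=2\theta(\zeta,\omega)^2$,

$$C_{22}\to-\frac{2\rho_i\rho_j}{\Lambda^2}.\tag{4.5}$$

*The term $C_{13}$.* A cubic monomial is correlated with $\mathcal T_{ii}$ only if it has a factor $\mathcal T_{ii}$. It must also contain $j$. It is therefore $\Delta_i^2\Delta_j\mathcal T_{ii}\mathcal T_{ij}^2$, which occurs three times. As $\theta(\zeta_j,\zeta_j)=1/\rho_j$,

$$C_{13}\to\frac{\rho_iK_i(\zeta_i,\zeta_j)}{d^2}.$$

*The term $C_{12}$.* If $i\notin\{k,m\}$, then

$$\operatorname{Cov}\big(T_{ii}(\zeta),T_{km}(\omega)^2\big)=\operatorname{Cov}\big(s_n(\zeta),\,\mathbb E[T_{km}(\omega)^2\mid N]\big)=o(n^{-2}).$$

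Indeed, by Lemma 5.2, $\|s_n-\bar s\|_2=O(n^{-1})$ and $n\mathbb E[T_{km}^2\mid N]$ tends to a constant in $L^2$.

For the pair $\{i,j\}$, whenever $\vartheta(N)=I$ we have

$$\mathbb E[T_{ij}(\omega)^2\mid N,z_i]=n^{-2}z_i^TG(\omega)^2z_i=-n^{-1}\Gamma_{ii}'(\omega).$$

The holomorphic functions $n\operatorname{Cov}(\Gamma_{ii}(\zeta),\Gamma_{ii}(\omega))$ converge boundedly to $K_i$, so their derivatives converge too. Hence

$$C_{12}\to-\frac{\rho_i\rho_j}{d}\,\partial_\omega K_i(\zeta_i,\zeta_j).$$

At the point $(\zeta_i,\zeta_j)$,

$$K_i=-\frac{2d}{\Lambda}+\frac{\nu_i}{a_ia_j},\qquad\partial_\omega K_i=-\frac{2}{\rho_j\Lambda}-\frac{2d}{\Lambda^2}-\frac{\nu_i}{a_i\rho_j}.$$

Therefore

$$C_{12}+C_{13}\to\frac{2\rho_i\rho_j}{\Lambda^2}+\frac{\nu_i\phi'(a_i)}{d^2}.\tag{4.6}$$

The limit of $C_{21}+C_{31}$ is (4.6) with $i$ and $j$ exchanged. In the sum (4.3), the four terms in $\rho_i\rho_j/\Lambda^2$ cancel. Since $d^{-2}=b_{ij}^2$, what remains is (3.4). ∎

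## 5 Appendix

**Lemma 5.1.** *In the setting of Section 2, let $i$ be separated. There are $\varepsilon,c,C>0$, depending only on $\delta$, such that the set (2.4) has probability at least $1-Ce^{-cn}$.*

*Proof.* Let $S'$ be $S$ without row and column $i$, with eigenvalues $\mu_1\ge\dots\ge\mu_{p-1}$. Conditions on $\mu_0$ or $\mu_p$ below are void. Put

$$\phi_i(\alpha)=\alpha+\frac1n\sum_{k\ne i}\frac{\alpha a_k}{\alpha-a_k},$$

so that $\phi_i(a_i)=\lambda_i$.

By (2.1), there is $\eta\in(0,\delta/2)$, depending only on $\delta$, such that $\delta/2\le\phi_i'\le1$ on $I=(a_i-\eta,a_i+\eta)$. With $\varepsilon=\delta\eta/12$, the image $\phi_i(I)$ contains $(\lambda_i-6\varepsilon,\lambda_i+6\varepsilon)$. The Cauchy–Schwarz inequality and $p\le n$ give $\phi_i(\alpha)\ge\alpha(1-\sqrt{1-\delta/2})$ on $I$, so the image stays away from $0$.

We claim that, with probability tending to one uniformly over all admissible $p$, $V$ and $i$,

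$$\mu_{i-1}>\lambda_i+4\varepsilon,\qquad\mu_i<\lambda_i-4\varepsilon,\qquad|l_i-\lambda_i|<\varepsilon/2.\tag{5.1}$$

It suffices to treat sequences along which $p/n$, $a_i$, $\lambda_i$ and the spectral distribution of $V$ converge. If $p/n\to0$, then $\|S-V\|\to0$ in probability and $\lambda_i-a_i\to0$, which gives (5.1).

Otherwise let $N'=n^{-1}\sum_{k\ne i}a_kz_kz_k^T$, which has the same nonzero eigenvalues as $S'$. We use two published results.

- Silverstein and Choi (1995): since $I$ contains no $a_k$ with $k\neq i$, and $\phi_i'>0$ on $I$, the interval $\phi_i(I)$ lies outside the support of the Marčenko–Pastur equivalent $\underline F_n$ of the spectral distribution of $N'$. Moreover, $\int(\phi_i(\alpha)-x)^{-1}\underline F_n(dx)=1/\alpha$ for $\alpha\in I$.
- Bai and Silverstein (1998, 1999): suppose a fixed neighbourhood of a compact interval $J\subset(0,\infty)$ lies in $\phi_i(I)$ for all large $n$. Then almost surely, for large $n$, $J$ contains no eigenvalue of $S'$. The number of eigenvalues to its right equals the number of population eigenvalues to the right of $I$.

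The latter number is $i-1$, which gives the first two inequalities of (5.1).

At $\zeta=\lambda_i\pm\varepsilon/2$, the form $a_in^{-1}z_i^T(\zeta-N')^{-1}z_i$ equals $a_i/\phi_i^{-1}(\zeta)+o_P(1)$. It therefore takes the value $1$ between these two points, and it does so at an eigenvalue of $S$. By interlacing, this eigenvalue is $l_i$. The claim follows.

The variables $\sqrt{\mu_k}$, $\sqrt{l_i}$ and $\|Y\|$ are $Cn^{-1/2}$-Lipschitz in $Z$. By concentration around their medians, with probability at least $1-Ce^{-cn}$ we have $\|Y\|<C$ and

$$\mu_{i-1}>\lambda_i+2\varepsilon,\qquad\mu_i<\lambda_i-2\varepsilon,\qquad|l_i-\lambda_i|<\varepsilon .$$

Interlacing then gives $|l_j-\lambda_i|>2\varepsilon$ for all $j\ne i$.

Finally, let $u'$ be $u_i$ without its $i$th coordinate. Then $(l_i-S')u'=u_i(i)\,(S_{ki})_{k\ne i}$. So $|u'|\le C|u_i(i)|$, which bounds $|u_i(i)|$ from below. ∎

**Lemma 5.2.** *In the setting of Section 4.2, let $s(\zeta)=(1-y)/\zeta+y\int(\zeta-x)^{-1}F_y(dx)$, so that $s(\phi(\alpha))=1/\alpha$ for $\alpha$ near the spikes. For $\zeta,\omega$ near the discs, the following hold.*

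*(i) For all $\eta,D>0$, with probability $1-O(n^{-D})$, the $p-M$ largest eigenvalues of $N$ lie within $\eta$ of $\operatorname{supp}F_y$. The others are zero.*

*(ii) We have $s_n(\zeta)\to s(\zeta)$, $n^{-1}\operatorname{tr}G(\zeta)G(\omega)\to\theta(\zeta,\omega)$ and $n^{-1}\operatorname{tr}(G(\zeta)\circ G(\omega))\to s(\zeta)s(\omega)$, all in $L^2$.*

*(iii) For every $q\geq 2$, $\|s_n(\zeta)-\bar s(\zeta)\|_q\le C_q/n$, uniformly in $\zeta$.*

*(iv) For $\zeta\ne\omega$,*

$$n^2\operatorname{Cov}(s_n(\zeta),s_n(\omega))\to\frac{2s'(\zeta)s'(\omega)}{(s(\zeta)-s(\omega))^2}-\frac2{(\zeta-\omega)^2}+\frac{\nu y\,s'(\zeta)s'(\omega)}{(1-s(\zeta))^2(1-s(\omega))^2}.$$

*Proof.* Statement (i) is contained in the rigidity theorem of Bloemendal, Erdős, Knowles, Yau and Yin (2014). Their isotropic law outside the spectrum gives $G_{11}(\zeta)\to s(\zeta)$ in probability. The diagonal entries of $G$ are exchangeable and bounded, so the last limit in (ii) follows. The first two limits are the Marčenko–Pastur theorem.

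For (iii), let $\xi$ be a nonreal number in a bounded set, and let $k\notin\mathcal I$. Put

$$H=(\xi-N+z_kz_k^T/n)^{-1},\qquad A=z_k^TH^2z_k/n,\qquad B=z_k^THz_k/n.$$

Then $\operatorname{tr}(\xi-N)^{-1}-\operatorname{tr}H=A/(1-B)$, and this has modulus at most $|\Im\xi|^{-1}$. The matrix $N-z_kz_k^T/n$ has at least $n-p$ zero eigenvalues, so $|1-\mathbb E_kB|\ge|\Im\,\mathbb E_kB|\ge c|\Im\xi|$. Hence

$$\frac A{1-B}-\frac{\mathbb E_kA}{1-\mathbb E_kB}=\frac{(A-\mathbb E_kA)+\frac{A}{1-B}(B-\mathbb E_kB)}{1-\mathbb E_kB}$$

has $L^q$ norm at most $C_qn^{-1/2}|\Im\xi|^{-3}$. Burkholder's inequality over the rows bounds the $L^q$ norm of the centred trace of $(\xi-N)^{-1}$ by $C_q|\Im\xi|^{-3}$. The Helffer–Sjöstrand formula, applied to $x\mapsto\vartheta(x)/(\zeta-x)$, gives (iii).

For (iv) we use the central limit theorem of Bai and Silverstein (2004), with the fourth-moment term of Pan and Zhou (2008, Theorem 1.4). It states that $ns_n(\zeta)$ and $ns_n(\omega)$, after deterministic centring, are jointly asymptotically Gaussian with the covariance displayed in (iv). By (iii), the covariances converge as well. ∎
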